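# Near-Linear Inapproximability of Learning Partial Lexicographic Preference Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a smallest partial lexicographic preference tree (PLP-tree) consistent with examples over $p$ issues. Liu and Truszczynski ruled out an approximation factor of $c\log p$, for $c<1/4$, unless NP has quasi-polynomial-time algorithms, and asked whether the factor can be made linear. Under the same assumption, we rule out the factor $p/2^{(\log p)^\varepsilon}$ for every $\varepsilon>0$. If NP has no subexponential-time algorithms, we rule out $p/2^{(\log\log p)^{2+\varepsilon}}$. These bounds hold for all six classes of PLP-trees. For two of the classes they are nearly tight, as the factor $O(p/\log p)$ is attainable. We also prove the conjecture of Liu and Truszczynski that consistent learning is NP-complete for trees with unconditional importance and conditional preferences.

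## Introduction

A lexicographic model compares two outcomes by inspecting their *issues* (attributes) in order of importance, until one of them tells the outcomes apart. Schmitt and Martignon (2006) studied the learning of such models when the order is fixed, and Booth et al. (2010) when it may depend on the values already seen. Liu and Truszczynski (2015) introduced *PLP-trees*, which may leave issues out. With such trees, a learner can look for a model that explains the data using few issues.

Liu and Truszczynski proved that finding a smallest consistent tree is NP-hard. For trees with unconditional importance over $p$ issues, their Theorem 5 excludes approximation within $c\log p$, $0<c<1/4$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. They asked whether the logarithm can be replaced by a linear function. They also conjectured that for one class, *UI-CP*, it is NP-complete to decide whether any consistent tree exists.

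In this paper, we resolve both questions. Our main result shows that it is hard to distinguish datasets that can be explained with $2^{(\log\log p)^{2+\varepsilon}}$ issues from those that need $(1-o(1))p$ issues. This yields the factors stated in the abstract. For the classes *UI-FP* and *UI-UP*, a simple algorithm beats every linear factor. For *UI-CP* we prove the conjecture, which excludes approximation within any factor.

The closest problem with stronger known bounds than set cover is minimum monotone satisfying assignment. Dinur and Safra (2004) proved it NP-hard to approximate within $2^{(\log n)^{1-o(1)}}$; Guruswami et al. (2026) give a recent account and parameterized bounds. Umans (1999) used dispersers to obtain a polynomial factor, but for a variant in which the circuit need not be syntactically monotone.

The closest work in technique is by Hair and Sahai (2026), who prove $n^{1-\varepsilon}$ hardness for the minimum distance of a code. Like us, they use tables of polynomial labels and control collisions with a bound of Kalev and Ta-Shma (2022). Their reduction imposes linear equations on the tables. We have only acyclic covering rules, and we argue instead that inconsistent choices force the tables to grow. Our recursion is modeled on proof composition (Arora and Safra 1998), and our amplification on repeated extraction (Wigderson and Zuckerman 1999).

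The next two sections recall PLP-trees and the learning problems. We then treat unconditional importance, extend the lower bounds to conditional importance, and finish with open questions.

## Partial Lexicographic Preference Trees

Let $\mathcal I$ be a set of $p$ binary issues. An *outcome* assigns 0 or 1 to each of them. In a *PLP-tree*, each internal node carries an issue and one of the preferences $1>0$ and $0>1$. It has a left child for the preferred value and a right child for the other value. No issue is repeated along a path. Each outcome thus determines a path from the root to a leaf. We write $\alpha\succ_T\beta$ if the leaf of $\alpha$ in $T$ lies to the left of the leaf of $\beta$, and $\alpha\approx_T\beta$ if the leaves coincide.

### Classification of PLP-Trees

A tree has *unconditional importance* (*UI*) if the issues along each of its paths form a subsequence of one fixed ordering. Such a tree can be stored as a list of issues with conditional preference tables. These trees form the class *UI-CP*.

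A *UI* tree is *UI-UP* if all its paths have the same issues and each issue always carries the same preference. It is *UI-FP* if, moreover, that preference is $1>0$.

Trees with *conditional importance* (*CI*) need not respect a common ordering. They are *CI-FP* if all preferences are $1>0$, *CI-UP* if each issue has a single preference, and *CI-CP* in general. We regard each class as containing its special cases.

The size of a *UI-FP* or *UI-UP* tree is its number of issues. The size of a *UI-CP* tree is the total size of its tables, where an entry counts one plus the number of values in its condition. The size of a *CI* tree is its number of nodes. In all cases, the size is at least the number of issues on any one path.

The *comb* on a list of $k$ issues tests them in order, each with preference $1>0$, and stops at the first value 1. It has $2k+1$ nodes, and its tables have total size at most $k(k+1)/2$.

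## Passive Learning

An *example* is a triple $(\alpha,\beta,v)$, where $\alpha\ne\beta$ are outcomes. It is *strict* if $v=1$, and then it demands $\alpha\succ_T\beta$. If $v=0$, it demands $\alpha\approx_T\beta$. A tree is *consistent* with a set $\mathcal E$ of examples if it meets all their demands. Fix a class of trees.

**Definition 1.** CONSLEARN asks whether some tree in the class is consistent with a given set $\mathcal E$.

**Definition 2.** The optimization version of SMALLLEARN asks for a smallest such tree. An algorithm *approximates it within $g(p)$* if, whenever a consistent tree in the class exists, it returns one of size at most $g(p)$ times the minimum.

Logarithms are binary. We write $\mathrm{QP}=\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ and $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.

Our reductions use one kind of example. Let $P$ and $N$ be disjoint sets of issues, not both empty, and let $\gamma$ be an outcome that is 0 on $P\cup N$. Then $\langle P,N\rangle_\gamma$ denotes $(\alpha,\beta,1)$, where $\alpha$ arises from $\gamma$ by setting $P$ to 1, and $\beta$ by setting $N$ to 1. We omit $\gamma$ when it is the all-zero outcome $\mathbf 0$.

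**Lemma 1.** *A PLP-tree satisfies $\langle P,N\rangle_\gamma$ if and only if the path of $\gamma$ contains an issue from $P\cup N$, and the first such issue either lies in $P$ and has preference $1>0$, or lies in $N$ and has preference $0>1$.*

*Proof.* Both outcomes follow the path of $\gamma$ up to the first such issue, where they separate. If there is none, they reach the same leaf. □

## Learning UI PLP-trees

### The CONSLEARN Problem

Liu and Truszczynski showed that CONSLEARN is in P for *UI-FP* and *UI-UP*. We settle the remaining case.

**Theorem 2.** *CONSLEARN is NP-complete for UI-CP. Hardness holds even for strict examples whose two outcomes differ on at most three issues.*

*Proof.* (Membership) Guess an ordering of the issues. The following procedure finds a consistent tree respecting it, if there is one.

If no strict example remains, return a leaf. Otherwise, fail if no issue remains, and else let $X$ be the first remaining issue. Call $X$ *available* if all examples whose outcomes differ on $X$ are strict and favor the same value of $X$. If $X$ is not available, discard it and continue. If it is available, place it at the root with a preference that satisfies those examples. Then, for $a=0,1$, recurse with the later issues on the examples in which both outcomes have $X=a$.

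In a tree that respects the ordering of the remaining issues, $X$ can occur only at the root. So an unavailable $X$ occurs in no consistent tree. If $X$ is available and a consistent tree $T$ exists, then both recursive calls have solutions: the two subtrees of $T$ if its root is $X$, and $T$ itself otherwise. Correctness follows by induction. Calls at the same depth have disjoint sets of examples, so the time is polynomial.

(Hardness) Take a 3-CNF formula with $M$ clauses, each on three distinct variables. Introduce an issue $X_l$ for each literal $l$, and $\lceil\log M\rceil$ *selector* issues. Give the clauses $c$ distinct outcomes $\gamma_c$ that are 0 outside the selectors. For $c=l_1\vee l_2\vee l_3$, include the examples
$$\langle\{X_{l_1},X_{l_2},X_{l_3}\},\emptyset\rangle_{\gamma_c}\qquad\text{and}\qquad\langle\{X_{\bar l_i}\},\{X_{l_i}\}\rangle_{\gamma_c}\quad(i=1,2,3).$$

($\Rightarrow$) Given a satisfying assignment, order the selectors first, then the issues of false literals, then those of true literals. Start with a complete tree on the selectors. For each clause $c$, choose a true literal $l_j$ in it. Replace the leaf of $\gamma_c$ by the comb on $X_{\bar l_1},X_{\bar l_2},X_{\bar l_3},X_{l_j}$, arranged according to the ordering. The result is a *UI-CP* tree. Since $X_{\bar l_j}$ precedes $X_{l_j}$, Lemma 1 shows that it satisfies all four examples of $c$.

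($\Leftarrow$) Given a consistent *UI-CP* tree, extend its ordering to all issues. Declare $l$ true if $X_{\bar l}$ precedes $X_l$. This defines a truth assignment. By the first example of $c$, some $X_{l_j}$ lies on the path of $\gamma_c$ with preference $1>0$. The example $\langle\{X_{\bar l_j}\},\{X_{l_j}\}\rangle_{\gamma_c}$ then forces $X_{\bar l_j}$ to occur above it. Hence $l_j$ is true. □

**Corollary 3.** *Unless $\mathrm P=\mathrm{NP}$, SMALLLEARN for UI-CP cannot be approximated in polynomial time within any factor.*

Indeed, we could decide CONSLEARN by running such an algorithm for its time bound and checking the output.

### The SMALLLEARN Problem

We first translate covering rules into examples. Next we build rules that create a gap, and finally we amplify the gap until it is nearly linear.

**Systems of rules.** A *system* consists of a finite set of *items*, one of which is the *root*, and *rules* $v\to C$, where $v$ is an item and $C$ is a possibly empty set of items. The graph with arcs from $v$ to the members of $C$, over all rules, must be acyclic and have no arc into the root.

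A set $S$ *obeys* $v\to C$ if $v\notin S$ or $S\cap C\neq\emptyset$. A *solution* is a set that contains the root and obeys all rules. We say that $v$ *requires* $u$ for the rule $v\to\{u\}$. The *size* of a system is the number of its items and rules.

**Lemma 4.** *Given a system, one can construct in polynomial time a set of strict examples, with the items as issues, such that:*

1. *every solution is the set of issues of a consistent UI-FP tree;*
2. *in every consistent PLP-tree, the issues on the path of $\mathbf 0$ include a solution.*

*Proof.* Let $r$ be the root. Use the example $\langle\{r\},\emptyset\rangle$ and, for each rule $v\to C$, the example $\langle(C\cup\{r\})\setminus\{v\},\{v\}\rangle$. We apply Lemma 1 throughout.

(1) List a solution $S$ so that arcs point to earlier items and $r$ is last. The first example is satisfied. Consider a rule $v\to C$. If $v\in S$, a member of $C$ precedes $v$. If $v\notin S$, the list contains $r$ and omits $v$. In both cases the example of the rule is satisfied.

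(2) The first example puts $r$ on the path of $\mathbf 0$ with preference $1>0$. Let $S$ consist of the issues with preference $1>0$ on this path, at or above $r$. Let $v\in S$ and let $v\to C$ be a rule. Its example cannot be decided correctly at $v$. So it is decided strictly above $v$, by a member of $C$ with preference $1>0$. That member lies in $S$. □

**Parameters and tools.** From now on, $n$ is larger than a suitable absolute constant, and all implicit constants are absolute. Let $\varphi$ be a 3-CNF formula with $n$ variables, at least one clause, and no repeated clauses. Fix an integer $b$ with $\log n\le b\le n$ and a prime $q$ with $n^7\le q\le2n^7$. Put
$$e=\max\left\{8,\left\lceil\frac{2b+1}{\lfloor\log n\rfloor}\right\rceil\right\},\qquad L=n^e,\qquad Q=q^e.$$
Then $e\le n$, $L/2\ge2^{2b}$ and $Q=2^{O(b)}$. Let $R_j$ be the set of polynomials in $\mathbb F_q[Z]$ of degree less than $je$, so that $|R_j|=Q^j$.

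For $d\le n/3$ and $\theta\in\mathbb F_q$, let $h_\theta\in R_1^d$ be the vector whose $i$th entry is $Z^{3e(i-1)}\bmod(Z-\theta)^e$. All products below are taken in $\mathbb F_q[Z]$, without reduction. The next lemma is a form of the bound of Kalev and Ta-Shma (2022). We include a proof by their method.

**Lemma 5.** *For every $A\subseteq R_2^d\times R_1^d$ there is $\theta\in\mathbb F_q$ such that the map $(x,x')\mapsto(h_\theta\cdot x,\ h_\theta\cdot x')$ takes at least $(1-n^{-2})\min(|A|,L)$ values on $A$.*

*Proof.* We may assume $1\le|A|\le L$. Encode each pair injectively by
$$f=\sum_{i=1}^d(x_i+Z^{2e}x'_i)Z^{3e(i-1)},$$
which has degree less than $n^2$. We have $f\equiv h_\theta\cdot x+Z^{2e}(h_\theta\cdot x')$ modulo $(Z-\theta)^e$. It therefore suffices to find $\theta$ for which $(1-n^{-2})|A|$ of these polynomials are pairwise incongruent.

As $f$ and $\theta$ vary, there are at most $qL<n^{2e}$ vectors $(f(\theta),f^{(1)}(\theta),\dots,f^{(e-1)}(\theta))$ of derivatives. Hence some nonzero $\Psi_0\in\mathbb F_q[U_0,\dots,U_{e-1}]$, of degree less than $n^2$ in each variable, vanishes on all of them. While $\Psi_i$ is nonconstant, let $\Psi_{i+1}$ be its partial derivative in the variable of highest index that occurs in it. As $n^2<q$, this sequence ends with a nonzero constant.

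Write $\Psi_i[f]=\Psi_i(f,f^{(1)},\dots,f^{(e-1)})$. This polynomial in $Z$ has degree at most $n^5<q$. Since $\Psi_0[f]$ vanishes on $\mathbb F_q$, it is zero. Let $i(f)$ be the least $i$ with $\Psi_{i+1}[f]\ne0$. Call $\theta$ *good* for $f$ if it is not a root of $\Psi_{i(f)+1}[f]$. At most an $n^{-2}$ fraction of $\mathbb F_q$ is not good for a given $f$. So some $\theta$ is good for at least $(1-n^{-2})|A|$ of the polynomials.

Suppose that two of these, $f\neq g$, are congruent modulo $(Z-\theta)^e$. Then $\Psi_i[f](\theta)=\Psi_i[g](\theta)$ for all $i$, so $i(f)=i(g)$. Call this index $i$, and let $U_j$ be the highest variable in $\Psi_i$. Let $\mu$ be the order of vanishing of $f-g$ at $\theta$. As $j<e\le\mu<q$, the derivative $(f-g)^{(j)}$ vanishes to order exactly $\mu-j\ge1$, and the lower derivatives vanish to higher order. Taylor expansion gives
$$0=\Psi_i[f]-\Psi_i[g]\equiv\Psi_{i+1}[g]\cdot(f-g)^{(j)}\pmod{(Z-\theta)^{\mu-j+1}}.$$
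This contradicts $\Psi_{i+1}[g](\theta)\ne0$. □

We also use the extractors of Guruswami, Umans, and Vadhan (2009). For all $\nu\ge\kappa\ge1$, they give a polynomial-time map from a $\nu$-bit string and an $O(\log\nu)$-bit seed to at least $\kappa/2$ bits, with the following property. If the string is uniform on a set of size at least $2^\kappa$, and the seed is uniform and independent, then the result is within statistical distance $1/4$ of uniform.

Our systems will have $2^b$ special items, the *outputs*, which are indexed by $\{0,1\}^b$ and have no rules. Encode $R_3$ with $\nu=3e\lceil\log q\rceil$ bits, take $\kappa=2b$, and keep $b$ bits of the result. Running through all seeds assigns to each $a\in R_3$ a set $\mathrm{Out}(a)$ of $n^{O(1)}$ outputs, such that
$$A\subseteq R_3,\ |A|\ge L/2\quad\Longrightarrow\quad\Big|\bigcup_{a\in A}\mathrm{Out}(a)\Big|\ge2^{b-1}.\tag{1}$$
A solution is *sparse* if it contains fewer than half of the outputs.

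**Joint rules.** We temporarily allow a stronger kind of rule. A *program* of length $t$ is a deterministic automaton with $t+1$ layers of states. It starts at a fixed state and reads a word $y\in R_1^t$, advancing one layer per letter. Its final states are labeled by items, and $\Pi(y)$ is the label that the program $\Pi$ reaches on $y$. Each layer may have at most $Q^6$ states.

A *joint rule* $v\Rightarrow(\Pi_1,\dots,\Pi_J)$ has $1\le J\le q+1$ programs of a common length. A set $S$ obeys it if $v\notin S$, or if there is a single word $y$, a *witness*, with $\Pi_j(y)\in S$ for all $j$.

An *extended system* may have one joint rule per item, in addition to ordinary rules. Its graph also has arcs from $v$ to the labels of the programs of $v$. It contains the outputs, an item $\top$ without rules, and an item $\bot$ whose only rule is $\bot\to\emptyset$. No solution contains $\bot$.

One long joint rule can express satisfiability, and joint rules of constant length are easy to replace by ordinary ones. The key step is to shorten joint rules. We will let each program read its own word, and arrange that repeated disagreement between the words forces half of the outputs into the solution.

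**Lemma 6.** *Let $\mathcal G$ be an extended system whose joint rules have length $t$, where $32<t\le n$. In time polynomial in $Q$ and the size of $\mathcal G$, one can construct an extended system $\mathcal G'$ with the same root and outputs, and with joint rules of length $3\lceil\sqrt t\,\rceil$, such that:*

1. *the size of $\mathcal G'$ is at most $Q^{O(1)}$ times that of $\mathcal G$;*
2. *every solution $S$ of $\mathcal G$ extends to a solution of $\mathcal G'$ with at most $n^{O(1)}|S|$ items;*
3. *if $\mathcal G'$ has a sparse solution, then so does $\mathcal G$.*

*Proof.* Put $d=\lceil\sqrt t\,\rceil$, so that $d^2\le2n$ and $3d\le n$. Pad the programs to length $d^2$, ignoring the added letters. View their input as a $d\times d$ matrix $Y$ over $R_1$.

Keep all items and ordinary rules of $\mathcal G$. Replace each joint rule $v\Rightarrow(\Pi_1,\dots,\Pi_J)$ by a separate copy of the following construction.

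The new items are listed below. Here $\theta=(\theta_1,\theta_2)\in\mathbb F_q^2$, $\eta\in\mathbb F_q$, $a\in R_3$, and $w=(i,j)$ is a cell of the matrix. The *stage* $\tau$ ranges over $0,\dots,n^3$ for $F$, and over $0,\dots,n^3-1$ for $G$ and $H$. The second column says when an item *agrees* with a matrix $Y$.

| Item | Agrees with $Y$ when |
|---|---|
| $F(\tau,\theta,a)$ | $a=h_{\theta_1}^{\mathsf T}Yh_{\theta_2}$ |
| $G(\tau,\theta,w,a,c)$, for $c\in R_1$ | $a=h_{\theta_1}^{\mathsf T}Yh_{\theta_2}$ and $c=Y_{ij}$ |
| $H(\tau,\theta,w,\eta,a,c)$, for $c\in R_2$ | $a=h_\eta^{\mathsf T}Yh_{\theta_2}$ and $c=(h_\eta^{\mathsf T}Y)_j$ |

The rules are as follows.

(R1) $v\to\{F(0,(0,0),a):a\in R_3\}$.

(R2) $F(\tau,\theta,a)$ requires every output in $\mathrm{Out}(a)$.

(R3) For $\tau<n^3$, the item $F(\tau,\theta,a)$ has its own copy of each of $\Pi_1,\dots,\Pi_J$. The states of these copies are new items, and $F(\tau,\theta,a)$ requires all the start states. A state $\sigma$ that reads cell $w$ has the rule $\sigma\to\{(\sigma,c):c\in R_1\}$. The new item $(\sigma,c)$ requires the successor of $\sigma$ on the letter $c$, and also requires $G(\tau,\theta,w,a,c)$. A final state requires its label.

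(R4) $G(\tau,\theta,w,a,c)$ has a joint rule. Its witness is a pair $(x,x')\in R_2^d\times R_1^d$ such that $h_{\theta_1}\cdot x=a$, $x'_i=c$, and the solution contains
$$H(\tau,\theta,w,\eta,\ h_\eta\cdot x,\ h_\eta\cdot x')\quad\text{for every }\eta\in\mathbb F_q.$$

(R5) $H(\tau,\theta,w,\eta,a,c)$ has a joint rule. Its witness is a vector $z\in R_2^d$ such that $h_{\theta_2}\cdot z=a$, $z_j=c$, and the solution contains
$$F(\tau+1,(\eta,\eta'),\ h_{\eta'}\cdot z)\quad\text{for every }\eta'\in\mathbb F_q.$$

Both (R4) and (R5) can be written with $q+1$ programs of length $3d$. An element of $R_2$ is read as two letters, and (R5) ignores the last $d$ letters. One program checks the two equations and ends at $\top$ or $\bot$. Each of the others computes one of the demanded items. By linearity, a program needs to store at most two partial sums in $R_3$, so $Q^6$ states per layer suffice.

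The new arcs lead from $v$ through the stages in order. They leave the construction only for old successors of $v$, outputs, $\top$ and $\bot$. Thus the graph stays acyclic, with no arc into the root. Each replacement adds $Q^{O(1)}$ items and rules, which proves part 1 and the time bound.

(Completeness) Let $S$ solve $\mathcal G$. For each $v\in S$ with a joint rule, choose a witness $Y$. Add all items $F,G,H$ that agree with $Y$. For each such $F$, add its outputs and the states and pairs $(\sigma,c)$ on the runs of its programs on $Y$. Also add $\top$.

This adds $n^{O(1)}$ items per $v$, because $Y$ and the other indices determine $a$ and $c$. Rules (R1)–(R3) are obeyed. For (R4), take $x=Yh_{\theta_2}$ and let $x'$ be column $j$ of $Y$. For (R5), take $z=Y^{\mathsf T}h_\eta$. The equations hold, and all the demanded items agree with $Y$. This proves part 2.

(Soundness) Let $S$ be a sparse solution of $\mathcal G'$. We show that its restriction to the old items solves $\mathcal G$. Only the joint rules need checking. Suppose that the joint rule of some $v\in S$ has no witness.

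In the construction for $v$, let $M_\tau$ be the maximum, over $\theta$, of the number of items $F(\tau,\theta,\cdot)$ in $S$. By (R1), $M_0\ge1$. By (R2) and (1), $M_\tau<L/2$ for every $\tau$.

Fix $\tau<n^3$ and a $\theta$ attaining $M_\tau$. For each $F(\tau,\theta,a)\in S$, rule (R3) provides a run of each program that lies in $S$ and whose final label is in $S$. These runs cannot all read the same matrix, since that matrix would be a witness. Hence $S$ contains an item $G(\tau,\theta,w,a,\cdot)$ for every cell $w$, and two such items for some cell. Sum over $a$ and average over the $d^2\le 2n$ cells. For some $w$, the number of items $G(\tau,\theta,w,\cdot,\cdot)$ in $S$ is at least
$$M':=\Big(1+\frac1{2n}\Big)M_\tau.$$
Note that $M'\le L$.

Choose an (R4) witness for each of these items. The witnesses are distinct, because a witness determines $a$ and $c$. By Lemma 5, there is $\eta$ for which $S$ has at least $(1-n^{-2})M'$ items $H(\tau,\theta,w,\eta,\cdot,\cdot)$.

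Choose an (R5) witness for each of those. Again the witnesses are distinct. By Lemma 5, applied to the pairs $(z,0)$, there is $\eta'$ for which $S$ has at least $(1-n^{-2})^2M'$ items $F(\tau+1,(\eta,\eta'),\cdot)$. Therefore
$$M_{\tau+1}\ge(1-n^{-2})^2\Big(1+\frac1{2n}\Big)M_\tau\ge\Big(1+\frac1{4n}\Big)M_\tau.$$
It follows that $M_{n^3}\ge2^{n^2/4}\ge n^n\ge L$, a contradiction. This proves part 3. □

**Proposition 7.** *There is an absolute integer constant $c_0\ge2$ such that the following holds with $\lambda=c_0\lceil\log\log n\rceil$. Given $\varphi$ and $b$, one can construct in time $2^{O(\lambda b)}$ a system $\mathcal G_b$ without joint rules, of size at most $2^{\lambda b}$ and with $2^b$ outputs, such that:*

1. *if $\varphi$ is satisfiable, some solution has at most $n^\lambda$ items;*
2. *if $\varphi$ is unsatisfiable, every solution contains at least half of the outputs.*

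*Proof.* Start with a root, $\top$, $\bot$ and the outputs. Read $y\in R_1^n$ as the assignment in which variable $i$ is true when $y_i\ne0$. Give the root a joint rule of length $n$ with one program per clause. That program ends at $\top$ if the clause is satisfied and at $\bot$ otherwise. There are $O(n^3)\le q$ clauses. This extended system has a solution with two items if $\varphi$ is satisfiable, and no solution otherwise.

Apply Lemma 6 until the length $t$ is at most 32. Since $3\lceil\sqrt t\,\rceil\le4\sqrt t$ for $t>32$, each application replaces $t/16$ by at most its square root. So $\lceil\log\log n\rceil$ applications suffice.

Now replace each remaining rule $v\Rightarrow(\Pi_1,\dots,\Pi_J)$ by $v\to\{(v,y):y\in R_1^t\}$, where the new item $(v,y)$ requires every $\Pi_j(y)$. This step also has the three properties in Lemma 6.

The final size is $2^bQ^{O(\log\log n)}=2^{O(b\log\log n)}$. If $\varphi$ is satisfiable, there is a solution with $n^{O(\log\log n)}$ items. Otherwise, there is no sparse solution. □

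**Amplification.** The outputs are a small part of $\mathcal G_b$. To make almost every item necessary, we attach smaller and smaller systems to them. This gives our main theorem.

**Theorem 8.** *There are a constant $C$ and a deterministic algorithm with the following property. Given a 3-CNF formula $\varphi$ with $n\ge C$ variables and an integer $\ell$ with $(\log n)^2\le\ell\le n$, it constructs in time $2^{O(\ell)}$ a set $\mathcal E$ of strict examples over $p=2^\ell$ issues. Some UI-FP tree is consistent with $\mathcal E$. Moreover, for*
$$k=2^{C(\log n\,\log\log n)^2}:$$

1. *if $\varphi$ is satisfiable, some consistent UI-FP tree has at most $k$ issues, and the comb on its list of issues is also consistent;*
2. *if $\varphi$ is unsatisfiable, every consistent PLP-tree has a path with at least $(1-1/n)p$ issues.*

*Proof.* Put $u_0=\ell-3\lceil\log n\rceil$. As long as $u_{i-1}\ge\lambda\lceil\log n\rceil$, define
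$$b_i=\lfloor u_{i-1}/\lambda\rfloor,\qquad u_i=u_{i-1}-b_i.$$
Then $\log n\le b_i\le n$ and $1\le u_i\le(1-\frac1{2\lambda})u_{i-1}$. So the process stops after $s$ steps, where $1\le s\le\min(\ell,2\lambda\log n)$. The sum $B=b_1+\dots+b_s$ satisfies $0\le\ell-B\le(\lambda+3)\lceil\log n\rceil$.

We build a system with $s$ levels. Level $i$ has a separate copy of $\mathcal G_{b_i}$ for each binary string $x$ of length $b_1+\dots+b_{i-1}$. For $i<s$, output $y$ of copy $x$ requires the root of copy $xy$ on the next level. The outputs on level $s$ are called *final*, and they are indexed by $\mathbb F_2^B$. Level $i$ has at most
$$2^{u_0-u_{i-1}}\,2^{\lambda b_i}\le2^{u_0}\le p/n^3$$
items. All levels together thus have at most $p/n^2$ items.

Add a new root $r$, an item $r'$, and enough *filler* items to bring the total to $p$. Include the rule $r\to\{r_1,r'\}$, where $r_1$ is the root of level 1, and let $r'$ require every filler. Divide the fillers into $2^B$ groups, indexed by $\mathbb F_2^B$, of at most $2^{\ell-B}$ items each.

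Put $\rho=2^{-s}/n$. Naor and Naor (1993) construct, in time polynomial in $B/\rho$, a multiset $\Gamma$ of $(B/\rho)^{O(1)}$ vectors in $\mathbb F_2^B$ on which every nontrivial character has mean at most $\rho$ in absolute value. Let the final output $x$ require all fillers in the groups $x+g$, for $g\in\Gamma$.

Apply Lemma 4 to this system to obtain $\mathcal E$. The total time is $2^{O(\ell)}$. The fillers together with $r$ and $r'$ always form a solution, so a consistent *UI-FP* tree exists.

(Completeness) Let $\varphi$ be satisfiable. Take $r$, and use the small solution of Proposition 7 on level 1 and in every copy whose root becomes required. This selects at most $n^{\lambda i}$ items on level $i$. Add the required fillers. The resulting solution has at most
$$1+2n^{\lambda s}+n^{\lambda s}\,|\Gamma|\,2^{\ell-B}=2^{O(\lambda^2\log^2n)}$$
items, which is at most $k$ for a suitable $C$. Lemma 4 gives the tree. The comb has the same path of $\mathbf 0$, so it is consistent by Lemma 1.

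(Soundness) Let $\varphi$ be unsatisfiable and let $S$ be a solution. If $r'\in S$, then $S$ contains all fillers. Otherwise $r_1\in S$. Applying Proposition 7 level by level, we find that the set $A\subseteq\mathbb F_2^B$ of final outputs in $S$ has density $\alpha\ge2^{-s}$.

Let $A'$ be the complement of $A+\Gamma$, and let $\zeta$ be its density. For independent uniform $x\in\mathbb F_2^B$ and $g\in\Gamma$, Fourier expansion, the Cauchy–Schwarz inequality and Parseval's identity give
$$0=\Pr[x\in A,\ x+g\in A']\ge\alpha\zeta-\rho\sqrt{\alpha\zeta}.$$
Thus $\zeta\le\rho^2/\alpha\le n^{-2}$, and $S$ misses at most $p/n^2$ fillers.

In both cases, $|S|\ge p-2p/n^2-2\ge(1-1/n)p$. Lemma 4 completes the proof. □

**Corollary 9.** *Fix $\varepsilon>0$ and a class in $\{UI\}\times\{FP,UP,CP\}$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, SMALLLEARN cannot be approximated in polynomial time within $p/2^{(\log p)^\varepsilon}$.*
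2. *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, it cannot be approximated in polynomial time within $p/2^{(\log\log p)^{2+\varepsilon}}$.*

*Both statements hold even for strict examples that are consistent with a UI-FP tree.*

*Proof.* Write the factor as $p/f(p)$. For the examples of Theorem 8, the minimum size is at most $3k^2$ if $\varphi$ is satisfiable, and at least $p/2$ otherwise. So the size of the returned tree decides satisfiability, in total time $2^{O(\ell)}$, provided that $f(p)>6k^2$.

For part 1, we may assume $\varepsilon\le1$. Take $\ell=\lceil(\log n)^{3/\varepsilon}\rceil$. Then $\log f(p)\ge(\log n)^3$, which exceeds $\log(6k^2)$ for large $n$. The time is quasi-polynomial.

For part 2, take $\ell=\lceil n^\delta\rceil$ for any fixed $0<\delta<1$. Then $\log f(p)\ge(\delta\log n)^{2+\varepsilon}$, which again exceeds $\log(6k^2)$ for large $n$. Hence 3-SAT is decidable in time $2^{O(n^\delta)}$ for every $\delta>0$, and $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. □

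For *UI-FP* and *UI-UP*, these bounds cannot be raised to a linear factor. We use the standard partitioning technique (see Halldórsson 2000).

**Proposition 10.** *For UI-FP and UI-UP, SMALLLEARN can be approximated in polynomial time within $O(p/\log p)$.*

*Proof.* For either class, Algorithm 1 of Liu and Truszczynski (2015) finds in polynomial time a consistent tree with labels from a given set of issues, if one exists. Divide the issues into $\lceil\log p\rceil$ blocks of size $O(p/\log p)$. Run that algorithm on each of the at most $2p$ unions of blocks, and return the smallest tree found. An optimal tree with $j$ issues meets at most $j$ blocks, whose union has $O(jp/\log p)$ issues. □

Corollary 9 assumes more than $\mathrm P\ne\mathrm{NP}$. An observation of Hair and Sahai (2026) about codes explains why. A gap of $p^{1-o(1)}$ between sizes of *UI-FP* trees forces the smaller size to be $p^{o(1)}$, and exhaustive search finds trees of that size in subexponential time. So a polynomial-time many-one reduction from 3-SAT with such a gap would itself imply $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

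## Learning CI PLP-trees

The lower bound in Theorem 8 applies to all PLP-trees, so conditional importance does not help the learner.

**Corollary 11.** *Both parts of Corollary 9 hold for every class in $\{CI\}\times\{FP,UP,CP\}$.*

*Proof.* If $\varphi$ is satisfiable, the comb of Theorem 8 lies in all three classes and has at most $2k+1\le3k^2$ nodes. Otherwise, every consistent tree has at least $p/2$ nodes. The proof of Corollary 9 applies unchanged. □

## Conclusions and Future Work

We raised the inapproximability factor for smallest consistent PLP-trees from logarithmic to nearly linear, and we determined the one open case of CONSLEARN. Figure 1 collects the approximation bounds.

| Classes | Factor | Status |
|---|---|---|
| all six | $p/2^{(\log p)^\varepsilon}$ | impossible unless $\mathrm{NP}\subseteq\mathrm{QP}$ |
| all six | $p/2^{(\log\log p)^{2+\varepsilon}}$ | impossible unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$ |
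| *UI-CP* | any | impossible unless $\mathrm P=\mathrm{NP}$ |
| *UI-FP*, *UI-UP* | $O(p/\log p)$ | attainable |

Figure 1: Polynomial-time approximation of SMALLLEARN

For *UI-FP* and *UI-UP*, a quasi-polylogarithmic gap remains between the bounds. In particular, we do not know whether the factor $p/(\log p)^2$ is attainable. Trees with conditional importance can have far more than $p$ nodes, so larger lower bounds may hold for *CI-FP* and *CI-CP*.
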